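\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lmin}{l^{\min}}
\newcommand{\lmax}{l^{\max}}
\newcommand{\Lmin}{L^{\min}}
\newcommand{\Lmax}{L^{\max}}
\newcommand{\binv}{\beta^{\downarrow}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}
\pagestyle{plain}
\title{Interleaved Weighted Round-Robin: Tight Guarantees for Variable Packet Sizes and Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interleaved Weighted Round-Robin (IWRR) shares a link by counting packets, whereas its known strict service curve counts bits. That curve is optimal for one level of queues visited by increasing weight, and its delay bounds are known to be tight for packets of constant size. We find a strict service curve for IWRR with any visiting order, and more generally for any tree of cyclic-table schedulers, with sizes constrained by packet curves. We also bound the departure time of each packet. When the other flows have no arrival-curve constraint and the initial state of the scheduler is unknown, the curve is the largest service curve, and the departure bound is attained for any given packet of any input. With two levels, the guaranteed rate can exceed that of a level-by-level analysis by an arbitrarily large factor. Under the same assumptions, we obtain the exact worst-case delay with variable packet sizes for any mix of sources with stair arrival curves, packets-per-interval limits, or concave arrival curves that admit a packet of maximum size. For general sub-additive arrival curves, we show that computing this delay is strongly NP-hard.
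\end{abstract}

\section{Introduction}
Interleaved Weighted Round-Robin (IWRR) is a scheduler in which a queue of weight $w$ may send one packet in each of the first $w$ cycles of a round \cite{KSC}. It never looks at packet sizes. The time that a packet waits therefore depends on two quantities: the number of bits ahead of it in its queue, and the number of packets that these bits form.

Tabatabaee, Le Boudec and Boyer \cite{TLB} found a strict service curve for IWRR. They proved that it is the best one when there is a single level of queues, visited by increasing weight, and only the extreme packet sizes are known. They also proved that it gives the worst-case delay of a flow with packets of constant size. They left open the case of variable sizes and the use of packet curves, and they handle hierarchies by applying their theorem once per level.

Our first contribution extends their main theorem to any visiting order, any cyclic table, any hierarchy of such schedulers, and packet curves. We show that the new curve is the largest service curve, strict or not. It coincides with the curve of \cite{TLB} in their setting, as it must. Outside this setting it can be much larger: another visiting order can reduce the latency by a factor close to $2$, and with two levels the gain in rate is unbounded.

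Our second contribution is stronger than the result of \cite{TLB} in their own setting as well. We bound the departure time of a packet in terms of both bits and packets, and we show that the bound is attained for \emph{every} input of the flow of interest. This remains true along a tandem of schedulers with unrelated cross-traffic.

Our third contribution answers the question on variable packet sizes. The classical delay bound is not tight: it can be infinite when the worst-case delay is finite. We give the exact value when the queue is fed by sources with the usual traffic constraints. For arbitrary sub-additive arrival curves, which \cite{TLB} covers when the size is constant, we prove that the problem is strongly NP-hard for every fixed, non-degenerate range of sizes.

As in \cite{TLB}, the aggregate receives a Lipschitz-continuous strict service curve, and the other flows may send packets at any time. Our tightness results are relative to this model, with an unknown initial state of the scheduler.

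Section~\ref{sec:backg} fixes notation, Section~\ref{sec:model} defines the system and Section~\ref{sec:soa} reviews earlier work. The main theorem is stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proof}. Section~\ref{sec:tight} contains the results on tightness and Section~\ref{sec:num} gives examples. The remaining proofs are in the Appendix.

\section{Background}\label{sec:backg}
We follow the conventions of network calculus \cite{LBT,Chang,BBC}. Let $\mathscr F$ be the set of non-negative, wide-sense increasing functions on $[0,\infty)$. For $f\in\mathscr F$, $f^+$ is the right limit and $f^{\downarrow}(y)=\inf\{t\ge0 \mid f(t)\ge y\}$ is the lower pseudo-inverse. For a number $x$, $[x]^+=\max(x,0)$.

Let $R(t)$ and $R^*(t)$ be the numbers of bits of a flow that enter and leave a system during $[0,t)$. A function $\beta\in\mathscr F$ is a \emph{service curve} if $R^*(t)\ge\inf_{0\le s\le t}\{R(s)+\beta(t-s)\}$ for all $t$. An interval $(s,t]$ is a \emph{backlogged period} if $R>R^*$ on it, and $\beta$ is a \emph{strict service curve} if $R^*(t)-R^*(s)\ge\beta(t-s)$ for every such interval.

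All bits of a packet arrive together. An \emph{input} is a sequence of arrival times $0\le A_1\le A_2\le\cdots$, finitely many in any bounded interval, with sizes $l_1,l_2,\ldots$ We write $l(m,n)=l_m+\cdots+l_n$. The input has \emph{arrival curve} $\alpha\in\mathscr F$ if $R(t)-R(s)\le\alpha(t-s)$ for all $s\le t$. By \cite{LB18}, this is equivalent to
\begin{equation}\label{eq:ac}
l(m,n)\le\alpha^+(A_n-A_m)\quad\text{for all } m\le n.
\end{equation}
The classical delay bound for a FIFO flow with service curve $\beta$ is the horizontal deviation $\sup_{t\ge0}\{\binv(\alpha(t))-t\}$.

Flow $j$ has \emph{packet curves} $\Lmin_j,\Lmax_j$ \cite{FG,BFG,BBC} if its sizes are an initial part of an infinite sequence of real numbers in which any $k$ consecutive terms have a sum in $[\Lmin_j(k),\Lmax_j(k)]$. Both curves vanish at $0$. We assume $\lmin_j=\Lmin_j(1)>0$ and $\lmax_j=\Lmax_j(1)<\infty$. The set of such sequences is compact, convex and closed under shifts. Without changing this set, we can therefore replace the two bounds by the least and greatest sums of the first $k$ terms. We assume that this has been done. Both curves are then increasing, and every value in $[\Lmin_j(k),\Lmax_j(k)]$ is the total size of some admissible sequence of $k$ packets. We speak of \emph{interval sizes} when $\Lmin_j(k)=k\lmin_j$ and $\Lmax_j(k)=k\lmax_j$.

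\section{System Model}\label{sec:model}
The scheduler is a finite rooted tree. Each leaf is a flow, with packet curves and one FIFO queue. Each internal node has a \emph{table}, which is a cyclic list of slots, and a pointer placed between two slots. Every slot belongs to a child of the node, and child $u$ owns $w_u\ge1$ slots. A node is \emph{active} if some packet has arrived at a leaf below it and has not yet departed. A leaf counts as being below itself.

Whenever the root is active and no packet is in service, a \emph{selection} takes place at once. The root moves its pointer just past the next slot whose owner is active. This child does the same, and so on down to a leaf. The head packet of that leaf is then in service, without preemption, until its last bit is output. Arrivals and departures at time $t$ are taken into account before a selection at time $t$.

The IWRR table consists of cycles $1,2,\ldots,\max_u w_u$. Cycle $C$ lists the children with $w_u\ge C$, in a \emph{visiting order} that is the same for all cycles. Plain weighted round-robin (WRR) and the list-based variants of \cite{KSC} are other tables. The scheduler is \emph{flat} if the root is its only internal node. The model of \cite{TLB} is flat IWRR with interval sizes and a visiting order of non-decreasing weights.

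The initial positions of the pointers are arbitrary, and the pointer of an inactive node may stay in place or move in any way. This agrees with the algorithm of \cite{TLB}, which scans empty queues in zero time and so has no determined position after an idle period. Our guarantees hold for all these behaviours. Our worst-case trajectories choose the initial positions, but never move the pointer of an inactive node.

The aggregate output is continuous and satisfies a strict service curve $\beta$. As in \cite{TLB}, $\beta$ is super-additive and Lipschitz-continuous, with constant $K$. We exclude $\beta=0$. Then $\beta$ is unbounded, so every packet eventually departs. Also, $\beta(\binv(y))=y$, and super-additivity gives
\begin{equation}\label{eq:subadd}
\binv(y+y')\le\binv(y)+\binv(y').
\end{equation}
A \emph{trajectory} is any behaviour allowed by this section. The flow of interest is $i$. Its $n$th packet has size $l_n$, arrives at $A_n$ and departs at $D_n$. We set $D_0=0$.

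\section{State of the Art}\label{sec:soa}
The closest result is \cite[Theorem~1]{TLB}. For $k\ge1$, write $k=aw_i+b$ with integers $a\ge0$ and $1\le b\le w_i$, and let
\begin{align}
\phi^0_{i,j}(k)&=aw_j+[w_j-w_i]^++\min(b,w_j),\label{eq:phi0}\\
I^0_i(k)&=\textstyle\sum_{j\ne i}\phi^0_{i,j}(k)\,\lmax_j,\nonumber\\
\psi_i(x)&=x+I_i^0\big(\lfloor x/\lmin_i\rfloor+1\big).\nonumber
\end{align}
In their model, $\beta^0_i=\psi_i^{\downarrow}\circ\beta$ is a strict service curve for flow $i$, and it is the largest one \cite[Theorem~4]{TLB}. The classical delay bound is tight if the packets of flow $i$ have one size $l$ and the arrival curve is sub-additive with values that are multiples of $l$ \cite[Theorem~6]{TLB}. We take two ideas from that paper. The first is to count the opportunities of other flows between those of flow $i$. The second is to build worst cases by serving first at rate $K$ and then exactly according to $\beta$.

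Packet curves are due to Farhi, Gaujal and Bouillard \cite{FG,BFG}, and a service curve for flat WRR with packet curves is in \cite[Sec.~8.2.4]{BBC}. The method of \cite{FG} converts the aggregate service into a number of packets, shares these packets, and converts back to bits. We also count packets. However, the first conversion of \cite{FG} charges even the packets of flow $i$ at the largest size, a loss that we avoid.

Mohammadpour, Stai and Le Boudec \cite{MSL19,MSL22} improve the classical delay bound by using the line rate and packet-level arrival curves. Their tightness results range over all FIFO systems with a given service curve, and do not determine the worst case of a particular scheduler. Guarantees written as a maximum over earlier packets are standard in max-plus network calculus \cite[Ch.~6]{Chang}; what we add is the exact one for round-robin. Computing worst-case delays is known to be NP-hard in feed-forward networks \cite{BJT}. Our hardness result concerns one server and is caused by packet sizes alone.

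Another line of work assumes arrival curves for the other flows. This is done in \cite{Bou21,DRR} for Deficit Round-Robin, and in \cite{CNS,BouImp} for weighted round-robin (\cite{CNS} includes an erratum). These curves can be larger than ours, but they hold only while the other flows comply. When both kinds apply, their maximum is a strict service curve.

\section{Service Guarantees for IWRR and Its Hierarchies}\label{sec:results}
Let $v$ be a child of some node. Repeat the table of this node periodically and number the slots of $v$ by the integers, slot $1$ being its first slot in the table. \emph{Gap $c$} consists of the slots strictly between slots $c-1$ and $c$ of $v$. For a sibling $u$ of $v$, let $\phi_{v,u}(c,k)$ be the number of slots of $u$ in gaps $c,\ldots,c+k-1$. It is wide-sense increasing in $k$ and has period $w_v$ in $c$. Let
\begin{equation}\label{eq:U}
U_u(n)=\max\Big\{\sum_j\Lmax_j(n_j)\ \Big|\ \sum_j n_j=n\Big\},
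\end{equation}
where $j$ ranges over the leaves below $u$ and the $n_j$ are non-negative integers. With interval sizes, $U_u(n)$ is $n$ times the largest packet size below $u$.

Let $i=v_0,v_1,\ldots,v_d$ be the path from flow $i$ to the root, and let $S_h$ be the set of siblings of $v_{h-1}$. A \emph{phase vector} is $\bc=(c_1,\ldots,c_d)$, where $c_h$ is an integer modulo $w_{v_{h-1}}$. Given $\bc$ and $k\ge1$, set $k_0=k$ and, for $h=1,\ldots,d$,
\begin{equation}\label{eq:rec}
\begin{aligned}
n_u&=\phi_{v_{h-1},u}(c_h,k_{h-1})\quad\text{for }u\in S_h,\\
k_h&=k_{h-1}+\textstyle\sum_{u\in S_h}n_u.
\end{aligned}
\end{equation}
The \emph{interference function} of flow $i$ is
\begin{equation}\label{eq:I}
I_i(k)=\max_{\bc}\ \sum_{h=1}^d\sum_{u\in S_h}U_u(n_u).
\end{equation}
It is wide-sense increasing in $k$.

\begin{theorem}[Strict Service Curve and Departure Times]\label{thm:main}
Consider the system of Section~\ref{sec:model} and any flow $i$.

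(a) Flow $i$ receives the strict service curve $\beta_i=\gamma_i\circ\beta$, where
\begin{equation}\label{eq:gamma}
\gamma_i(y)=\sup_{k\ge1}\ \min\big(\Lmin_i(k),\,[y-I_i(k)]^+\big).
\end{equation}

(b) Every packet $n$ of flow $i$ satisfies
\begin{equation}\label{eq:dep}
D_n\le\max_{1\le m\le n}\big\{A_m+\binv\big(l(m,n)+I_i(n-m+1)\big)\big\}.
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:proof}. Part (b) uses the actual sizes of the packets of flow $i$, and its packet curves play no role there. A service curve, in contrast, must allow for all these packets being small.

For IWRR, only two phases per level matter and the counts have a closed form. This also lets us compare with \cite{TLB}.

\begin{theorem}[IWRR with Any Visiting Order]\label{thm:iwrr}
Suppose that $v_h$ uses IWRR and let $v=v_{h-1}$. For $u\in S_h$, let $\delta_u=1$ if $u$ is visited before $v$, and $\delta_u=0$ otherwise. Then the maximum in \eqref{eq:I} can be restricted to $c_h\in\{1,2\}$, and
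\begin{align}
\phi_{v,u}(2,k)&=\Big\lfloor\frac{k}{w_v}\Big\rfloor w_u+\min(k\bmod w_v,\,w_u-\delta_u),\label{eq:phi2}\\
\phi_{v,u}(1,k)&=\max(w_u-w_v+1,\delta_u)+\phi_{v,u}(2,k-1).\label{eq:phi1}
\end{align}
If the weights are visited in non-decreasing order, $c_h=1$ suffices.

For flat IWRR with interval sizes, $\beta_i\ge\beta_i^0$ for every flow and every visiting order, with equality for a non-decreasing order.
\end{theorem}

The proof is in the Appendix. In terms of service curves, the order assumed in \cite{TLB} is thus a worst one, for all flows at once.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We follow a group of consecutive packets of flow $i$ up the tree. At each level, the number of packets that come from the subtree of $i$ limits the number that come from its siblings (Lemma~\ref{lem:node}). We convert packets into bits only after the root is reached (Lemma~\ref{lem:bits}). Both parts of the theorem then follow from the aggregate service curve.

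\subsection{Key Variables}
A \emph{run} is a triple $(s,m,n)$ with $m\le n$ such that
\[
\max(A_m,D_{m-1})\le s<D_m,\quad A_q<D_{q-1}\ \ (m<q\le n).
\]
Flow $i$ is then active without interruption from $s$ until $D_n$. The \emph{packets of the run} are the packet in service at time $s$, after any selection at $s$, and all packets selected after it, up to and including packet $n$ of flow $i$. They account for all the output during $[s,D_n]$. Let $N_h$ be the number of them that come from below $v_h$. In particular, $N_0=n-m+1$.

\subsection{Number of Packets from Other Subtrees}
\begin{lemma}\label{lem:node}
For every run and every level $h$, there is an integer $c_h$ such that, for all $u\in S_h$, at most $\phi_{v_{h-1},u}(c_h,N_{h-1})$ packets of the run come from below $u$.
\end{lemma}
\begin{proof}
Consider the $N_h$ selections of the run that pass through $v_h$. Node $v_h$ is active from the first of them to the last. Indeed, flow $i$ is active from time $s$ on, and a packet of the run that was selected before $s$ is still in service at $s$. Between these selections the pointer of $v_h$ therefore does not move. They use an increasing sequence of slots of the repeated table, and the last of these belongs to $v_{h-1}$.

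Each of these selections, except possibly the first, occurs in $(s,D_n)$, when $v_{h-1}$ is active. Hence no slot of $v_{h-1}$ is skipped between the first used slot and the last. The used slots of $v_{h-1}$ are thus consecutive, say $c_h,\ldots,c_h+N_{h-1}-1$, and every used slot comes after slot $c_h-1$. So the slots used by $u$ lie in gaps $c_h,\ldots,c_h+N_{h-1}-1$.
\end{proof}

\subsection{Number of Bits from Other Flows}
\begin{lemma}\label{lem:bits}
For every run $(s,m,n)$, the flows other than $i$ output at most $I_i(n-m+1)$ bits during $[s,D_n]$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:rec} with $k=N_0$ and the phases given by Lemma~\ref{lem:node}. If $N_{h-1}\le k_{h-1}$, then at most $n_u$ packets of the run come from below each $u\in S_h$, and so $N_h\le k_h$. By induction, this holds at all levels. The packets of the run that belong to one flow are consecutive in that flow. Those from below $u$ therefore have a total size of at most $U_u(n_u)$. Every flow other than $i$ is below exactly one such $u$, and we sum over $u$.
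\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(a) Let $(s,t]$ be a backlogged period of flow $i$. Let $x$ and $z$ be the outputs of flow $i$ and of the other flows in this period, so that $x+z\ge\beta(t-s)$. We claim that, for some integer $p\ge0$,
\begin{equation}\label{eq:p}
x\ge\Lmin_i(p)\quad\text{and}\quad z\le I_i(p+1).
\end{equation}
Let $m$ be the first packet with $D_m>s$ and $n$ the first with $D_n>t$. Every $\tau\in(s,t]$ satisfies $A_q<\tau<D_q$ for some $q$. Letting $\tau$ decrease to $s$, and then taking $\tau=D_m,\ldots,D_{n-1}$, shows that $(s,m,n)$ is a run.

\textbf{Case 1:} packet $m$ is not in service at $s$. Packets $m,\ldots,n-1$ are then output entirely in $(s,t]$. Lemma~\ref{lem:bits} gives \eqref{eq:p} with $p=n-m$.

\textbf{Case 2:} packet $m$ is in service at $s$. No other flow is served during $[s,D_m]$. If $n=m$, then $z=0$ and we take $p=0$. Otherwise, Lemma~\ref{lem:bits} for the run $(D_m,m+1,n)$ gives \eqref{eq:p} with $p=n-m-1$.

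Now let $k\ge1$. If $k\le p$, then $x\ge\Lmin_i(k)$. If $k>p$, then $x\ge\beta(t-s)-z\ge\beta(t-s)-I_i(k)$. As $x\ge0$, it follows that $x\ge\gamma_i(\beta(t-s))$.

(b) Let $m\le n$ be the largest index with $A_m\ge D_{m-1}$. Then $(A_m,m,n)$ is a run. Let $y=l(m,n)+I_i(n-m+1)$. For $A_m<t<D_n$, the interval $(A_m,t]$ is a backlogged period. The aggregate output in it is less than $y$, by Lemma~\ref{lem:bits} and because packet $n$ has not departed. Thus $\beta(t-A_m)<y$, which gives $t\le A_m+\binv(y)$. Let $t$ increase to $D_n$.
\end{proof}

\section{Tightness}\label{sec:tight}
In this section the tree, the tables, the packet curves and $\beta$ are fixed. Worst cases are taken over the trajectories of Section~\ref{sec:model}, so the initial pointers and the arrival times of the other flows are free. All proofs are in the Appendix.

\subsection{Tightness of the Service Curve}
\begin{theorem}[Largest Service Curve]\label{thm:curve}
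If $b\in\mathscr F$ is a service curve, strict or not, for flow $i$ in all trajectories, then $b\le\beta_i$.
\end{theorem}

\subsection{Tightness of Departure Times}
An optimal service curve need only be attained by some input. The bound \eqref{eq:dep} is attained by all of them.

\begin{theorem}[Exact Latest Departure]\label{thm:dep}
For every input of flow $i$ and every packet $n$, there is a trajectory with this input in which \eqref{eq:dep} is an equality.

More generally, let the flow cross $H$ such systems in series, each packet entering a system when it departs from the previous one. Assume that the other flows of different systems can be chosen independently. Let $T_r(m,n)$ denote $\binv(l(m,n)+I_i(n-m+1))$, computed for system $r$. The latest possible departure time of packet $n$ from the last system is
\begin{equation}\label{eq:tandem}
\max_{1\le m_0\le\cdots\le m_H=n}\Big\{A_{m_0}+\sum_{r=1}^H T_r(m_{r-1},m_r)\Big\}.
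\end{equation}
\end{theorem}

The trajectory depends on $n$. If $\beta(t)=ct$, we can take $K=c$, and the trajectory is then that of a link of constant rate $c$.

\subsection{Worst-Case Delay with Variable Packet Sizes}
We return to a single system. Let flow $i$ be the FIFO merge of finitely many \emph{sources}, as when a queue serves a traffic class. Each source is subject only to its own constraint, which is of one of the following types. With each type we associate a number of packets $\kappa(\tau)$ and a number of bits $\xi(\tau)$, for $\tau\ge0$.

\textbf{Type A:} packet curves, and a finite arrival curve $\alpha$ such that $\alpha^+-\lmax$ is sub-additive on $[0,\infty)$. This includes every concave $\alpha$, for instance a token bucket, with $\alpha^+(0)\ge\lmax$. Set
\begin{align*}
\kappa(\tau)&=\max\{k\mid\Lmin(k)\le\alpha^+(\tau)\},\\
\xi(\tau)&=\min\big(\alpha^+(\tau),\Lmax(\kappa(\tau))\big).
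\end{align*}

\textbf{Type B:} interval sizes, and the stair arrival curve $b\lceil t/T\rceil$ with $b\ge\lmin$. With $N=\lfloor b/\lmin\rfloor$, set
\begin{align*}
\kappa(\tau)&=(\lfloor\tau/T\rfloor+1)N,\\
\xi(\tau)&=(\lfloor\tau/T\rfloor+1)\min(b,N\lmax).
\end{align*}

\textbf{Type C:} packet curves, and at most $N\ge1$ packets in any interval $[t,t+T)$. Set $\kappa(\tau)=(\lfloor\tau/T\rfloor+1)N$ and $\xi(\tau)=\Lmax(\kappa(\tau))$.

\begin{theorem}[Exact Worst-Case Delay]\label{thm:delay}
If every source $f$ of flow $i$ is of type A, B or C, the supremum of $D_n-A_n$ over all packets and trajectories is
\begin{equation}\label{eq:delay}
\sup_{\tau\ge0}\Big\{\binv\Big(\sum_f\xi_f(\tau)+I_i\Big(\sum_f\kappa_f(\tau)\Big)\Big)-\tau\Big\}.
\end{equation}
\end{theorem}

Some restriction on the arrival curves is needed. Unless $\mathrm P=\mathrm{NP}$, no bound that can be computed in pseudo-polynomial time is exact for all sub-additive curves.

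\begin{theorem}[General Arrival Curves]\label{thm:hard}
Fix rationals $0<\lmin<\lmax$. Consider flat IWRR on a link of constant rate, with two flows that have interval sizes in $[\lmin,\lmax]$. Flow $i$ has a sub-additive arrival curve that is constant between consecutive integers and eventually constant. Deciding whether its worst-case delay is at least a given number is NP-hard, even if the curve is listed explicitly and all numbers are written in unary.
\end{theorem}

\section{Numerical Examples}\label{sec:num}
\emph{Visiting order.} Take flat IWRR with packets of size $l$ and $q\ge2$. There is one flow of weight $q+1$, flow $i$ has weight $2$, and $q-1$ flows have weight $1$. They are visited in this order. By Theorem~\ref{thm:iwrr}, both gaps of flow $i$ contain $q$ slots, so $I_i(1)=ql$, whereas $I^0_i(1)=(2q-1)l$. With eight queues ($q=7$), the latency drops from $13$ packets to $7$.

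\emph{Hierarchy.} Suppose that, at each of $d$ levels, $v_{h-1}$ has weight $w$ and a single sibling of weight $1$. All sizes are in $[l,\rho l]$. By \eqref{eq:rec}, $k_d/k$ tends to $\mu=(1+1/w)^d$. The long-term slope of $\gamma_i$, which is the guaranteed share of the link, is therefore $1/(1+(\mu-1)\rho)$. Applying \cite{TLB} at each level gives $(1+\rho/w)^{-d}$. Counting all packets at the largest size and converting back at the smallest, in the manner of \cite{FG}, gives $1/(\mu\rho)$. For $w=5$ and sizes from $60$ to $1500$ bytes ($\rho=25$), the shares are as follows.
\begin{center}
\begin{tabular}{c|ccc}
$d$ & level by level & packet conversion & Theorem~\ref{thm:main}\\\hline
$1$ & $1/6$ & $1/30$ & $1/6$\\
$2$ & $1/36$ & $1/36$ & $1/12$\\
$3$ & $1/216$ & $1/43.2$ & $1/19.2$
\end{tabular}
\end{center}
For $d=2$ and $\rho=w^2$, both earlier methods give $(w+1)^{-2}$ and Theorem~\ref{thm:main} gives $1/(2w+2)$. The gain, $(w+1)/2$, is unbounded.

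\emph{Delay with one source.} Take two flows of weight $1$ and $\beta(t)=t$. The other flow has interval sizes with maximum $L$, so $I_i(k)=kL$. Flow $i$ has sizes in $[2,3]$ and a token bucket with burst $3$ and rate $r\le1/(L+1)$. Since $\xi(\tau)\le3+r\tau$ and $\kappa(\tau)=\lfloor(3+r\tau)/2\rfloor\le1+r\tau$, the supremum in \eqref{eq:delay} is reached at $\tau=0$ and equals $3+L$. The classical bound is at least $\beta_i^{\downarrow}(3)=3+2L$. Corrections based on the line rate \cite{MSL19,MSL22} address this kind of loss, but not the next one.

\emph{Delay with two sources.} Keep this scheduler, with sizes in bytes and $L=1500$. One source of flow $i$ sends packets of size $64$ at rate $0.01$, and another sends packets of size $1500$ at rate $0.3$. Each has a token bucket with a burst of one packet. The expression in \eqref{eq:delay} is
\[
1564\,\kappa_1(\tau)+3000\,\kappa_2(\tau)-\tau\le4564-0.15\,\tau,
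\]
with equality at $\tau=0$. The worst-case delay is thus $4564$ byte times, about $365\,\mu$s at $100$~Mb/s. The long-term rate of $\beta_i^0$ is $64/1564$, which is below the arrival rate $0.31$. The bounds that \cite{TLB,MSL22} derive from this service curve are therefore infinite.

\section{Conclusion}
One function, $I_i$, determines both the largest service curve and the latest departure time of each packet, for IWRR and for trees of cyclic-table schedulers with unconstrained cross-traffic and unknown initial state. It yields the exact worst-case delay with variable packet sizes for three common types of source, while the problem for general sub-additive arrival curves is strongly NP-hard. We have not used arrival curves of the other flows. When they are known, our bounds remain valid but need not be tight.

\appendix

\subsection{Proof of Theorem~\ref{thm:iwrr}}
Let $g_u(c)$ be the number of slots of $u$ in gap $c$. For $2\le c\le w_v$, this gap is the part of cycle $c-1$ after $v$ together with the part of cycle $c$ before $v$. Hence $g_u(c)=1$ if $c-1\le w_u-\delta_u$, and $g_u(c)=0$ otherwise. Any $w_v$ consecutive gaps contain $w_u$ slots of $u$, so
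\[
g_u(1)=w_u-\min(w_v-1,w_u-\delta_u).
\]
Summing gives \eqref{eq:phi2} and \eqref{eq:phi1}.

Consider $k$ consecutive gaps and remove the complete periods. There remain $e=k\bmod w_v$ gaps, distinct modulo $w_v$. The function $g_u$ is non-increasing on $\{2,\ldots,w_v\}$. If gap $1$ is not among the remaining gaps, they contain at most $\phi_{v,u}(2,e)$ slots of $u$. If it is, they contain at most $g_u(1)+\phi_{v,u}(2,e-1)=\phi_{v,u}(1,e)$. Which case occurs does not depend on $u$. So $c_h$ can be replaced by $1$ or $2$ without decreasing any $n_u$ at level $h$. By monotonicity in \eqref{eq:rec}, no $n_u$ at a higher level decreases either.

Now write $k=aw_v+b$ with $1\le b\le w_v$. From \eqref{eq:phi2} we get $\phi_{v,u}(2,k)\le\phi^0_{v,u}(k)$; when $b=w_v$, both sides equal $(a+1)w_u$. From \eqref{eq:phi1}, $\phi_{v,u}(1,k)-aw_u$ equals
\[
\begin{cases}
w_u-w_v+b&\text{if }w_u\ge w_v,\\
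\min(b,w_u)&\text{if }w_u<w_v\text{ and }\delta_u=1,\\
\min(b-1,w_u)&\text{if }w_u<w_v\text{ and }\delta_u=0.
\end{cases}
\]
Thus $\phi_{v,u}(1,k)\le\phi^0_{v,u}(k)$, with equality in the first two cases. The third case does not occur in a non-decreasing order, so phase $1$ then suffices. For flat IWRR with interval sizes we obtain $I_i\le I_i^0$, with equality in such an order.

It remains to check that \eqref{eq:gamma}, with $I_i^0$ in place of $I_i$, equals $\psi_i^{\downarrow}(y)$. Let $x\ge0$ and $p=\lfloor x/\lmin_i\rfloor$. Then $x$ is at least this supremum if and only if $x\ge y-I^0_i(k)$ for all $k>p$. Since $I_i^0$ is wide-sense increasing, this is the condition $\psi_i(x)\ge y$. \hfill$\square$

\subsection{Tightness Proofs}
Fix $k\ge1$ and a phase vector $\bc$ that attains $I_i(k)$. The \emph{worst burst for $k$} places $n_u$ packets below each $u\in S_1\cup\cdots\cup S_d$, with leaves and sizes that attain \eqref{eq:U}. It has $I_i(k)$ bits. In our trajectories it is the only traffic of the other flows, so their packet curves are respected.

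\begin{lemma}\label{lem:burst}
Suppose that, just before a selection, the pointer of each $v_h$ is just past slot $c_h-1$ of $v_{h-1}$. Suppose that the system holds $k$ packets of flow $i$ and the worst burst for $k$, and that nothing else arrives. Then the $k$th packet of flow $i$ is served last.
\end{lemma}
\begin{proof}
There are $k_h$ packets below $v_h$. We show by induction on $h$ that the $k$th packet of flow $i$ is the last of them to be selected. For $h=0$ this is the FIFO property. For $h\ge1$, consider the slots in the table of $v_h$ from the pointer up to slot $c_h+k_{h-1}-1$ of $v_{h-1}$. Each child owns exactly as many of these slots as it has packets. Hence none is skipped, and the last slot serves the last packet from below $v_{h-1}$.
\end{proof}

We call the server \emph{slow on $[s,e]$} if it outputs $\beta(t-s)$ bits during $[s,t]$ for all $t\in[s,e]$, and works at rate $K$ at all other times when a packet is present. The next lemma is the argument of \cite{TLB}.

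\begin{lemma}\label{lem:slow}
Such a server offers the strict service curve $\beta$.
\end{lemma}
\begin{proof}
Consider a backlogged period of length $\tau$ whose intersection with $[s,e]$ has length $\tau'$. By super-additivity, the output in this intersection is at least $\beta(\tau')$. The total output is at least $\beta(\tau')+K(\tau-\tau')\ge\beta(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Fix $\tau$, let $y=\beta(\tau)$, and let $k\ge1$ be the least integer with $y<I_i(k)+\Lmin_i(k)$. At time $0$, release the worst burst for $k$, and $k$ packets of flow $i$ with $l(1,k-1)=\Lmin_i(k-1)$. Place the pointers as in Lemma~\ref{lem:burst}, and let the server be slow from time $0$ until it is empty.

We have $y<I_i(k)+l(1,k)$, and packet $k$ is served last. Hence $(0,\tau]$ is a backlogged period of flow $i$, and its output $x=R_i^*(\tau)$ is less than $l(1,k)$. If no bit of packet $k$ has been output by time $\tau$, then $x\le\Lmin_i(k-1)$. Otherwise $x=y-I_i(k)$. By the choice of $k$, term $k$ of \eqref{eq:gamma} equals $[y-I_i(k)]^+$ and, if $k\ge2$, term $k-1$ equals $\Lmin_i(k-1)$. Thus $x\le\beta_i(\tau)$.

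If $b$ is a strict service curve, then $b(\tau)\le x$. If $b$ is a service curve, then $x\ge\min(b(\tau),l(1,k))$, and again $b(\tau)\le x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Let $m$ attain the maximum in \eqref{eq:dep} and let $E$ be this maximum. Let $k=n-m+1$ and let $\bc$ attain $I_i(k)$.

\textbf{Step 1: the trajectory.} Start the pointer of $v_h$ just past slot $c_h-m$ of $v_{h-1}$. Serve packets $1,\ldots,m-1$ at rate $K$, with no other traffic. Each of them advances every pointer on the path by one slot of $v_{h-1}$. At time $s=\max(A_m,D_{m-1})$, the pointers are therefore as in Lemma~\ref{lem:burst}. Release the worst burst for $k$ at time $s$, and let the server be slow from $s$ until packet $n$ departs. By Lemma~\ref{lem:slow}, this is a trajectory.

\textbf{Step 2: a reference trajectory.} Suppose for the moment that packets $m,\ldots,n$ are all present at time $s$ and that there are no later ones. Let $J_q$ be the number of bits of the burst served before packet $q$. Then packet $q$ departs at
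\[
\tilde D_q=s+\binv\big(l(m,q)+J_q\big).
\]
Lemma~\ref{lem:burst} gives $J_n=I_i(k)$, so $\tilde D_n\ge E$. For $m<q\le n$, Lemma~\ref{lem:bits} for the run $(\tilde D_{q-1},q,n)$ gives $J_n-J_{q-1}\le I_i(n-q+1)$.

\textbf{Step 3: the actual packets arrive in time.} For $m<q\le n$, let $T=\binv(l(q,n)+I_i(n-q+1))$. By the definition of $E$, Step~2 and \eqref{eq:subadd},
\[
A_q+T\le E\le\tilde D_n\le\tilde D_{q-1}+T.
\]
Hence $A_q\le\tilde D_{q-1}$. A selection depends only on the pointers and on which nodes are active. By induction over the selections from time $s$ on, flow $i$ is active at each of them up to that of packet $n$, and the two trajectories make the same choices at the same times. So $D_n=\tilde D_n\ge E$, and equality follows from \eqref{eq:dep}.

\textbf{Step 4: tandems.} Applying \eqref{eq:dep} at each system shows that \eqref{eq:tandem} is an upper bound. Conversely, fix indices that attain it. For $r=1,\ldots,H$ in turn, apply Steps 1--3 to system $r$, to packet $m_r$, and to the input that this system receives. Packet $m_r$ then leaves system $r$ at least $T_r(m_{r-1},m_r)$ after packet $m_{r-1}$ entered it. Summing over $r$ gives \eqref{eq:tandem}.
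\end{proof}

\begin{lemma}\label{lem:source}
A source of type A, B or C sends at most $\kappa(\tau)$ packets and at most $\xi(\tau)$ bits in a closed interval of length $\tau$. For each $\tau$, it has an admissible input that consists of exactly $\kappa(\tau)\ge1$ packets and $\xi(\tau)$ bits, all in $[0,\tau]$.
\end{lemma}
\begin{proof}
For types B and C, cover the interval by $\lfloor\tau/T\rfloor+1$ half-open intervals of length $T$. This gives the upper bounds. They are attained by sending $N$ packets of suitable sizes at each of the times $0,T,\ldots,\lfloor\tau/T\rfloor T$.

For type A, $k$ packets in the interval have a total size between $\Lmin(k)$ and $\min(\alpha^+(\tau),\Lmax(k))$, which gives the upper bounds. To attain them, we packetize a greedy source, as in \cite[Sec.~1.7]{LBT} and \cite{MSL19}. Sub-additivity at $0$ gives $\alpha^+(0)\ge\lmax$, so $\kappa(\tau)\ge1$. Since $\xi(\tau)$ lies between $\Lmin(\kappa(\tau))$ and $\Lmax(\kappa(\tau))$, there are $\kappa(\tau)$ admissible sizes with this total. Send packet $n$ at
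\[
A_n=\min\{t\ge0\mid\alpha^+(t)\ge l(1,n)\}\le\tau.
\]
We check \eqref{eq:ac}. It is clear if $A_m=0$. Otherwise, for $0<\varepsilon<A_m$,
\begin{align*}
l(1,n)&\le\alpha^+(A_n)\\
&\le\alpha^+(A_m-\varepsilon)+\alpha^+(A_n-A_m+\varepsilon)-\lmax\\
&\le l(1,m)-\lmax+\alpha^+(A_n-A_m+\varepsilon).
\end{align*}
As $l_m\le\lmax$, we get $l(m,n)\le\alpha^+(A_n-A_m+\varepsilon)$. Let $\varepsilon$ decrease to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Packets $m,\ldots,n$ of flow $i$ arrive in a closed interval of length $\tau=A_n-A_m$. By \eqref{eq:dep} and Lemma~\ref{lem:source}, no delay exceeds \eqref{eq:delay}. Conversely, fix $\tau$ and merge the inputs given by Lemma~\ref{lem:source}. Let $n$ be the last packet, so that $A_n-A_1\le\tau$. By Theorem~\ref{thm:dep} and the term $m=1$ of \eqref{eq:dep}, there is a trajectory in which its delay is at least the term $\tau$ of \eqref{eq:delay}.
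\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
We reduce from 3-SAT with three distinct variables in each clause. The idea is that an input cannot follow an arrival curve whose steps are smaller than a packet. It must fall behind somewhere, and the place where it does so encodes a choice.

Choose the unit of data so that $\lmin=6$. The intervals $[k\lmin,k\lmax]$ overlap for large $k$. So there is an integer constant $B\ge6$ such that every real number $x\ge B$ is a sum of packet sizes.

\textbf{Step 1: the arrival curve.} Number the clauses and variables together as \emph{items} $g=1,\ldots,N$, and set
\begin{gather*}
Q=B+30,\quad s_g=Q(g+2Ng^2),\quad S=3QN^3,\\
M=8S,\quad\Theta=2M+1,\quad C=2M,\quad Z=3C+\Theta.
\end{gather*}
We have $0<s_g\le S$. The numbers $s_g$ form a Sidon set, by a standard argument: $s_g+s_{g'}$ determines $g+g'$ modulo $2N$, hence $g+g'$, then $g^2+g'^2$, and so $\{g,g'\}$. The sums for different pairs therefore differ by at least $Q$.

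A clause $g$ has three \emph{points}, $6S+s_g+\{0,2,4\}$, one for each literal. A variable $g$ has two points, $6S+s_g+\{0,3\}$, one for each truth value. A \emph{conflict} is a pair $(p,p')$ in which $p$ is the point of a literal and $p'$ is the point of the value that makes this literal false. Its \emph{length} is $\lambda=\Theta-p-p'$. Points lie in $(6S,7S+4]$ and lengths of conflicts lie in $[2S-6,4S]$. Different conflicts involve different pairs of items, so their lengths differ by at least $Q-7$.

We impose three constraints on flow $i$:
\begin{itemize}
\item it sends at most $Z$ bits in all;
\item for each point $p$, every interval $[t,t+p)$ carries at most $C+p$ bits;
\item for each conflict length $\lambda$, every interval $[t,t+\lambda)$ carries at most $C+\lambda+6$ bits.
\end{itemize}
Let $\alpha(0)=0$. For $t>0$, cover $[0,t)$ by intervals of these lengths so that the sum of their bounds is least, and let $\alpha(t)$ be the smaller of this sum and $Z$. The constraints hold if and only if $\alpha$ is an arrival curve. The function $\alpha$ is sub-additive, constant between consecutive integers, and equal to $Z$ for $t\ge Z$. Since $Z=O(N^3)$, dynamic programming lists it in polynomial time.

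\textbf{Step 2: if an admissible input has more than $Z-1$ bits in $[0,\Theta)$, the formula is satisfiable.} Let $R(t)$ count the bits in $[0,t)$ and $R'(t)$ those in $[\Theta-t,\Theta)$.

Each clause has a point $p$ with $R(p)\le C+p-4$. Indeed, let its points be $q,q+2,q+4$. If a packet arrives in $[p,p+2)$ for some $p\in\{q,q+2\}$, then $R(p)\le R(p+2)-6\le C+p-4$. Otherwise $R(q+4)=R(q)\le C+q$, and we take $p=q+4$.

Similarly, a variable with points $q,q+3$ has either $R'(q)\le R'(q+3)-6$ or $R'(q+3)=R'(q)$. So it has a point $p'$ with $R'(p')\le C+p'-3$.

Choose one such point for every item. If two chosen points formed a conflict $(p,p')$ of length $\lambda$, the interval $[p,\Theta-p')$ would carry more than
\[
Z-1-(C+p-4)-(C+p'-3)=C+\lambda+6
\]
bits, which is forbidden. The chosen values thus make every chosen literal true.

\textbf{Step 3: if the formula is satisfiable, some admissible input has $Z$ bits in $[0,\Theta-1]$.} Fix a satisfying assignment. We define \emph{anchors}, each with a depth $\theta$:
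\begin{itemize}
\item for each clause, the point of one true literal, with $\theta=4$;
\item for each variable, the point of its value, with $\theta=3$;
\item each conflict length, and the number $M$, with $\theta=-6$.
\end{itemize}
Sort them as $t_1<\cdots<t_r=M$. Consecutive anchors are at least $Q-7$ apart. Set $t_0=-4$, and define for integers $1\le t\le M$
\[
F(t)=\begin{cases}
t_j-\theta_j&\text{if }t_{j-1}+4<t\le t_j,\\
t_j-\theta_j+6&\text{if }t_j<t\le t_j+4.
\end{cases}
\]
The function $F$ is positive and $F(M)=M+6$. Each of its increments is $0$, $6$, or at least $Q-23\ge B$. Let $X(t)=t-F(t)$. In the first case, $X(t)=\theta_j-(t_j-t)$. In the second, $X(t)=\theta_j-6+(t-t_j)\le\theta_j-2$. In particular $X\le4$. We need three properties, in which $t$ and $t'$ are integers in $[1,M]$.

\textbf{(P1)} \emph{$X(p)\ge0$ for each point $p$, and $X(\lambda)=-6$ for each conflict length $\lambda$.} A point of a clause is at distance $0$, $2$ or $4$ from the anchor of this clause, which gives $X(p)\in\{0,2,4\}$. For a variable, $X(p)\in\{0,3\}$. The second claim holds because $\lambda$ is an anchor.

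\textbf{(P2)} \emph{If $t+t'+p=\Theta$ for a point $p$, then $X(t)+X(t')\le0$.} Otherwise $X(t)$ and $X(t')$ are both at least $-3$. Then each of $t,t'$ is within distance $7$ of the anchor of an item. This gives $t+t'+p>18S-14>\Theta$.

\textbf{(P3)} \emph{If $t+t'+\lambda=\Theta$ for a conflict $(p,p')$ of length $\lambda$, then $X(t)+X(t')\le6$.} Otherwise we may assume that $X(t)=4$ and $X(t')\ge3$. Then $t$ is the anchor of a clause, and $t'$ is either the anchor of an item or one less than the anchor of a clause. Since $t+t'=p+p'$, the Sidon property shows that these two items are those of $p$ and $p'$. In particular, $t'$ is the anchor of a variable. The six sums in $\{0,2,4\}+\{0,3\}$ are distinct, so $t=p$ and $t'=p'$. The literal chosen for this clause is then false, a contradiction.

Now set $R(0)=0$, $R(t)=C+F(t)$ for $1\le t\le M$, and $R(\Theta-t)=Z-R(t)$ for $0\le t\le M$. At each time $t=0,\ldots,\Theta-1$, send $R(t+1)-R(t)$ bits. This amount is an increment of $F$, or $C+F(1)$, or $C-11$ (at $t=M$). In all cases it can be split into packets. The total is $Z$.

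Let $\ell$ be a point or a conflict length, so that $\ell\le M$. It suffices to check the intervals $[t,t+\ell)$ with integer $0\le t\le\Theta-\ell$. Let $t'=\Theta-t-\ell$. If $t'>M$, then $t+\ell\le M$. The interval carries $C+\ell-X(\ell)$ bits if $t=0$, which is allowed by (P1), and at most $F(M)\le C$ bits if $t\ge1$. The case $t>M$ is symmetric. In the remaining case we have $1\le t,t'\le M$, because $t+t'>M$. The interval then carries
\[
Z-R(t)-R(t')=C+\ell+X(t)+X(t')
\]
bits, which is allowed by (P2) and (P3).

\textbf{Step 4: the scheduler.} Give weight $Z$ to flow $i$ and weight $1$ to the other flow, which is visited first. Let $\beta(t)=t/\Theta$. An admissible input has fewer than $Z$ packets, and Theorem~\ref{thm:iwrr} gives $I_i(k)=\lmax$ for $1\le k\le Z$. By Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:dep} with $K=1/\Theta$, the worst-case delay on a link of this constant rate is the supremum of
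\[
\Theta\,\big(l(m,n)+\lmax\big)-(A_n-A_m)
\]
over all admissible inputs and all $m\le n$. Let $\Delta=\Theta(Z+\lmax-1)$. If the formula is satisfiable, Step~3 shows that the supremum is at least $\Delta+1$. If it is not, apply Step~2 to packets $m,\ldots,n$, shifted to start at time $0$. Either $A_n-A_m\ge\Theta$ or $l(m,n)\le Z-1$, so the supremum is at most $\Delta$. All numbers in the construction are bounded by a polynomial in $N$. \hfill$\square$

\end{document}
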